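# A Sequential Approximation Bound for Noisy Convex Problems, with Applications to Batch versus Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized batch estimates computed from growing prefixes of an i.i.d. sample of convex Lipschitz losses, and bound their total movement by the Rademacher complexity of linear functions. Under weak regularization, this improves the classical stability bound at most sample sizes. As a consequence, in any norm, if online learning needs $m$ rounds and the Rademacher bound for linear losses needs $s$ examples, then convex regularization on a prefix of random length needs $O(m^{2/3}s^{1/3})$ examples. No choice of regularizer lowers the exponent $2/3$ in general. In Euclidean space, we determine the exact rate of strongly convex empirical risk minimization at a random sample size. We also show that the running average of the estimates is minimax optimal without any regularization.

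## 1 Introduction

A convex learning problem can be solved by minimizing a regularized empirical risk, or by passing once over the data with an online gradient method. The batch method does much more work, and it is natural to ask whether this work saves data.

Zhang [17] approached the question through the sequence of batch estimates $w_1,w_2,\ldots$ obtained as the sample grows. For minimum-norm solutions of nested convex constraints, he showed that $\sum_t\|w_{t+1}-w_t\|^2$ is bounded. He argued that batch methods can outperform online methods in practice, and that a sequential analysis reveals more than a leave-one-out analysis. His worst-case bounds, however, only match the online ones, and they are aimed at problems with little noise.

The later theory gives the same picture. For a $\lambda$-strongly convex objective, stability yields a generalization error of $O(1/(\lambda n))$ [1, 14]. With a 1-strongly convex regularizer of range $D$, tuning its weight gives the rate $\sqrt{D/n}$. This is also the rate of online mirror descent, which is nearly optimal among online methods when its regularizer is well chosen [16].

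Burla and Livni [2] recently asked whether the stability bound is tight. They proved a lower bound of order $1/(\lambda n^{3/2})$ for $n^{-3/2}\le\lambda\le n^{-1/2}$. They also showed that all $O(n^{-3/2})$-approximate empirical minimizers can overfit, and left open the accuracies between $n^{-3/2}$ and $n^{-1/2}$.

We prove a sequential approximation bound for problems with arbitrary noise, and obtain the following results.

1. Suppose that linear functions have Rademacher complexity at most $\sqrt{d/n}$. At a random sample size, the regularized estimate has excess risk $O(\sqrt{D^{2/3}d^{1/3}/n})$. Its guarantee is therefore polynomially better than the online one whenever $d$ is polynomially smaller than $D$. There are domains with constant $d$ on which online gradient methods need $\Theta(D)$ examples and the best regularizer needs $\Theta(D^{2/3})$.

2. On the Euclidean ball, the worst-case excess risk of $\lambda$-strongly convex empirical risk minimization at a random sample size has order $\min\{1,\lambda^{-1/2}n^{-3/4},(\lambda n)^{-1}\}$. The threshold for approximate minimizers is $n^{-3/2}$. This answers both questions of [2] for typical sample sizes.

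3. On the Euclidean ball, take any learning algorithm that ignores the order of its input. The expected risk of the average of $w_1,\ldots,w_n$ is at most the average expected *training* error plus $4/\sqrt n$.

The upper bounds in the first two results concern most sample sizes between $n$ and $2n$. We do not determine the rate at a single prescribed size.

Section 2 proves the sequential bound. Section 3 compares batch regularization with online learning. Section 4 treats the Euclidean case, and Section 5 treats the averaged estimator. Section 6 concludes.

## 2 A sequential approximation bound with noise

Let $W$ be a compact convex subset of a finite-dimensional real vector space with a seminorm $\|\cdot\|$. The dimension does not enter our upper bounds. Let $B^*$ be the set of linear functionals $g$ with $|\langle g,w\rangle|\le\|w\|$ for all $w$. With independent uniform signs $\sigma_i$, the Rademacher complexity of linear functions is

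$$r_n=\sup_{g_1,\ldots,g_n\in B^*}E\sup_{w\in W}\frac1n\sum_{i=1}^n\sigma_i\langle g_i,w\rangle .$$

We identify an example with its loss, a convex 1-Lipschitz function $f:W\to\mathbb R$. The formula $x\mapsto\inf_{w\in W}\{f(w)+\|x-w\|\}$ extends $f$ to a convex 1-Lipschitz function on the whole space. Hence $f$ has a subgradient in $B^*$ at every point of $W$.

The examples $f_1,f_2,\ldots$ are i.i.d. with integrable values, and all selections below are assumed measurable. Put

$$Q(w)=E f_1(w),\qquad Q_*=\min_W Q,\qquad Q_t(w)=\frac1t\sum_{i=1}^t f_i(w).$$

Let $R:W\to\mathbb R$ be bounded, convex and lower semicontinuous, and write $\operatorname{osc}R=\sup R-\inf R$. The batch estimates are

$$w_t\in\arg\min_{w\in W}J_t(w),\qquad J_t=Q_t+R. \tag{1}$$

Ties are broken by a rule that ignores the order of the examples. We measure one step of the sequence by

$$\Delta_t=J_t(w_{t+1})-J_t(w_t)\ge0,$$

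and write $\Phi_t=E\,J_t(w_t)$ and $J_*=\min_W(Q+R)$.

**Lemma 1.** *For every $t\ge1$, we have $E\Delta_t=\Phi_{t+1}-\Phi_t$.*

*Proof.* The estimate $w_{t+1}$ is a symmetric function of $f_1,\ldots,f_{t+1}$. Therefore $Ef_i(w_{t+1})$ is the same for all $i\le t+1$, and $E\,J_t(w_{t+1})=E\,J_{t+1}(w_{t+1})=\Phi_{t+1}$. ∎

**Lemma 2.** *For every $n\ge1$, we have $J_*-2r_n\le\Phi_n\le J_*$.*

*Proof.* The upper bound follows by evaluating $J_n$ at a minimizer of $Q+R$.

For the lower bound, let $u=Ew_n\in W$. Choose a subgradient $g_i\in B^*$ of $f_i$ at $u$, as a fixed function of $f_i$. Let $\hat g$ be the average of $g_1,\ldots,g_n$, and let $g=E\hat g$. By convexity,

$$Q_n(w_n)\ge Q_n(u)+\langle\hat g,w_n-u\rangle .$$

Since $Ew_n=u$ and $E\hat g=g$,

$$E\langle\hat g,w_n-u\rangle=E\langle\hat g-g,w_n\rangle\ge-E\sup_{w\in W}\langle g-\hat g,w\rangle\ge-2r_n .$$

The last step is symmetrization. Jensen's inequality gives $ER(w_n)\ge R(u)$. Thus $\Phi_n\ge Q(u)+R(u)-2r_n\ge J_*-2r_n$. ∎

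**Theorem 1.** *For every $n\ge1$,*

$$\sum_{t=n}^\infty E\Delta_t\le2r_n .$$

*If every $J_t$ is $\lambda$-strongly convex with respect to $\|\cdot\|$, then*

$$\sum_{t=n}^\infty E\|w_{t+1}-w_t\|^2\le\frac{4r_n}{\lambda}. \tag{2}$$

*Proof.* By Lemma 1, the sum over $n\le t<N$ equals $\Phi_N-\Phi_n$. By Lemma 2, this is at most $2r_n$. Under strong convexity, the optimality of $w_t$ gives $\Delta_t\ge\frac\lambda2\|w_{t+1}-w_t\|^2$. ∎

Both ingredients have precedents. The symmetry in Lemma 1 is the one used to show that the expected optimal value of a sampled program increases with the sample size [9]. Linearizing the losses at a deterministic point, as in Lemma 2, is used in [3, 7]. The telescoping sum follows [17]. The new point is that their combination controls the movement of the estimate.

On the Euclidean unit ball, (2) says that a typical step between sizes $n$ and $2n$ has length $O(\lambda^{-1/2}n^{-3/4})$. This tends to zero when $\lambda\gg n^{-3/2}$, whereas the stability bound requires $\lambda\gg n^{-1}$.

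## 3 Batch regularization and online learning

From now on, $\tau$ is uniform on $\{n,\ldots,2n-1\}$ and independent of the data. The estimator $w_\tau$ solves one convex program on a prefix of the sample.

### 3.1 Sequential-validation bounds

**Lemma 3.** *For every $t\ge1$, we have $EQ(w_t)-Q_*\le\operatorname{osc}R+E\|w_{t+1}-w_t\|$.*

*Proof.* By independence, the Lipschitz condition and symmetry,

$$EQ(w_t)=Ef_{t+1}(w_t)\le EQ_{t+1}(w_{t+1})+E\|w_{t+1}-w_t\| .$$

If $w_*$ minimizes $Q$, then (1) gives $Q_{t+1}(w_{t+1})\le Q_{t+1}(w_*)+\operatorname{osc}R$. Taking expectations proves the lemma. ∎

**Theorem 2.** *If every $J_t$ is $\lambda$-strongly convex, then*

$$EQ(w_\tau)-Q_*\le\operatorname{osc}R+2\sqrt{\frac{r_n}{\lambda n}} .$$

*Proof.* Average Lemma 3 over $n\le t<2n$, and apply the Cauchy–Schwarz inequality and (2). ∎

**Corollary 1.** *Let $R_0$ be lower semicontinuous and 1-strongly convex, with $\operatorname{osc}R_0\le D$. Assume that $r_n\le\sqrt{d/n}$. With $R=\lambda R_0$ and $\lambda=d^{1/6}D^{-2/3}n^{-1/2}$,*

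$$EQ(w_\tau)-Q_*\le3\sqrt{\frac{D^{2/3}d^{1/3}}{n}} .$$

*Proof.* Substitute this value of $\lambda$ into Theorem 2. ∎

Mirror descent with the same $R_0$, followed by online-to-batch conversion [4], guarantees $\sqrt{2D/n}$. One can always take $d=2D$ [8]. So Corollary 1 is never worse by more than a constant, and it saves a factor of order $(D/d)^{1/3}$ in sample size.

For example, let $W$ be the mixtures of $N$ binary classifiers $h_j$ from a class of VC dimension $v$, and let $\|w\|=\sup_x|\sum_jw_jh_j(x)|$. The admissible losses include the worst-case absolute error over a set of perturbations of an input. Negative entropy has $D=\ln N$, while $d=O(v)$. Entropy regularization therefore reaches accuracy $\epsilon$ with $O((\ln N)^{2/3}v^{1/3}/\epsilon^2)$ examples. The usual analysis gives $O(\ln N/\epsilon^2)$.

### 3.2 Comparison with an arbitrary online learner

We now remove the assumption that a good strongly convex regularizer exists. An online learner chooses $u_k\in W$ before seeing $f_k$. Let $V_m$ be the minimax value of the expected average regret

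$$\frac1m\sum_{k=1}^mf_k(u_k)-\min_{w\in W}\frac1m\sum_{k=1}^mf_k(w),$$

where the losses form an arbitrary sequence of convex 1-Lipschitz functions. The next lemma is a finite-horizon form of Pisier's martingale construction of uniformly convex functions [12], which was applied to online learning in [16].

**Lemma 4.** *For every $m\ge1$ there is a convex lower semicontinuous $R$ on $W$ with $\operatorname{osc}R\le2V_m$ such that, for all $u,v\in W$,*

$$R(u)+R(v)-2R\Big(\frac{u+v}2\Big)\ge\frac{\|u-v\|-4V_m}{m}. \tag{3}$$

*Proof.* Let $x_0,\ldots,x_m$ be a $W$-valued martingale on a finite probability space with filtration $(\mathcal F_k)$. Choose an $\mathcal F_k$-measurable $h_k\in B^*$ with $\langle h_k,x_k-x_{k-1}\rangle=\|x_k-x_{k-1}\|$. Give an online learner the linear losses

$$g_k=\tfrac12\big(E[h_k\mid\mathcal F_{k-1}]-h_k\big)\in B^* .$$

The learner's expected loss is zero. The comparator $x_m$ has

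$$E\langle g_k,x_m\rangle=E\langle g_k,x_k-x_{k-1}\rangle=-\tfrac12E\|x_k-x_{k-1}\| .$$

It follows that $\sum_{k=1}^mE\|x_k-x_{k-1}\|\le2mV_m$.

For $0\le k\le m$, let $G_k(x)$ be the supremum of $\sum_{j=1}^kE\|x_j-x_{j-1}\|$ over such martingales with $k$ steps and $Ex_0=x$. The starting point $x_0$ may be random. Then $G_0=0$ and $0\le G_k\le2mV_m$. Choosing between two martingales by an initial coin toss shows that $G_k$ is concave.

Next, start at $(u+v)/2$, toss a fair coin, and move to the starting point of a $k$-step martingale with mean $u$ or $v$ accordingly. By Jensen's inequality, this first step has expected length at least $\|u-v\|/2$. Hence

$$2G_{k+1}\Big(\frac{u+v}2\Big)\ge\|u-v\|+G_k(u)+G_k(v).$$

Let $R=-m^{-2}\sum_{k=0}^{m-1}G_k$. This function is convex, with values in $[-2V_m,0]$. Summing the last inequality over $0\le k<m$ and using $G_m\le2mV_m$ gives (3). All these properties pass to the lower semicontinuous envelope of $R$ by taking limits. ∎

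**Theorem 3.** *With the regularizer of Lemma 4, for every $n$ and every distribution,*

$$EQ(w_\tau)-Q_*\le6V_m+\frac{2m}{n}\,r_n .$$

*In particular, suppose that $V_m\le\epsilon$ and $r_n\le\sqrt{d/n}$, and put $s=d/\epsilon^2$. If $n\ge m^{2/3}s^{1/3}$, then the expected excess risk is at most $8\epsilon$.*

*Proof.* Let $c$ be the midpoint of $w_t$ and $w_{t+1}$. Optimality of $w_t$, convexity of $Q_t$ and (3) give

$$\Delta_t\ge J_t(w_{t+1})+J_t(w_t)-2J_t(c)\ge\frac{\|w_{t+1}-w_t\|-4V_m}{m}.$$

By Lemma 3, $EQ(w_t)-Q_*\le6V_m+mE\Delta_t$. Average over $t$ and apply Theorem 1. ∎

### 3.3 A matching lower bound

We show that the exponent $2/3$ is a property of regularization, and not only of our analysis. Write $|\cdot|$ for the Euclidean norm of a vector.

Fix $n$, and put $q=2n$, $D=\lceil46n^{3/2}\rceil$ and $\Sigma=\{\pm1\}^q$. Words over the alphabet $\Sigma$ of length at most $D$ form a tree. Let $W$ be the simplex of probability vectors on its leaves. For a word $u$, let $w[u]$ be the total weight of the leaves that begin with $u$.

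Let $(e_s)_{s\in\Sigma}$ be orthonormal. Define

$$\xi_s=\frac1{\sqrt3}\Big(1,\frac{s}{\sqrt q},e_s\Big),\qquad x_u(w)=\sum_{s\in\Sigma}w[us]\,\xi_s,\qquad\|w\|=\max_u|x_u(w)|,$$

where $u$ ranges over words of length less than $D$. Each $\xi_s$ is a unit vector.

**Lemma 5.** *This domain has a continuous 1-strongly convex function of oscillation at most $D/2$, and $r_k\le20/\sqrt k$ for all $k$.*

*Proof.* The function $\frac12\sum_u|x_u(w)|^2$ is 1-strongly convex with respect to $\|\cdot\|$. On $W$ we have $|x_u(w)|\le w[u]$, so each level of the tree contributes at most $1/2$.

The set $B^*$ is the convex hull of the functionals $w\mapsto\langle h,x_u(w)\rangle$ with $|h|\le1$. By convexity, it suffices to consider $k$ such functionals $(u_i,h_i)$, and to take the supremum over leaves. At a leaf that begins with $u_is$, functional $i$ equals $\langle h_i,\xi_s\rangle$. It vanishes at leaves that do not begin with $u_i$.

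For a word $u$, consider the $k_u$ functionals for which $u_i$ begins with $u$. Let $Y_u$ be the largest absolute value of their signed sum over the leaves below $u$. We prove $\|Y_u\|_{L_4}\le20\sqrt{k_u}$ by induction on $k_u$. The case $k_u=0$ is trivial.

The words $v$ that begin with $u$ and satisfy $k_v>k_u/2$ form a path starting at $u$. Every leaf below $u$ follows this path to some word $v$, and then moves to a child $v'$ off the path. Its signed sum has three parts.

- The functionals on the path strictly above $v$ give a partial sum of one fixed Rademacher series with coefficients in $[-1,1]$. By Doob's inequality, the maximum over $v$ has $L_4$ norm at most $\frac43\,3^{1/4}\sqrt{k_u}$.
- The $n_v$ functionals at $v$ contribute at most $|\sum_{i:u_i=v}\sigma_ih_i|$, whose fourth moment is at most $3n_v^2$. The maximum over $v$ has $L_4$ norm at most $3^{1/4}\sqrt{k_u}$.
- The rest is at most $Y_{v'}$. We have $k_{v'}\le k_u/2$ and $\sum_{v'}k_{v'}\le k_u$, so $\sum_{v'}k_{v'}^2\le k_u^2/2$. By induction, the maximum over $v'$ has $L_4$ norm at most $20\cdot2^{-1/4}\sqrt{k_u}$.

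The induction closes because $\frac73\,3^{1/4}+20\cdot2^{-1/4}<20$. Taking the empty word proves the lemma. ∎

**Theorem 4.** *On this domain, consider a learner that draws a pair $(T,R)$ from a fixed law, independently of the data, and returns a minimizer $\hat w$ of $Q_T+R$. Here $1\le T\le n$, and $R:W\to\mathbb R\cup\{+\infty\}$ is any function with finite infimum, not necessarily convex. Then there is a finitely supported distribution of convex 1-Lipschitz losses for which*

$$EQ(\hat w)-Q_*\ge\frac1{48}.$$

*Proof.* An instance consists of a word $u$ of length less than $D$ and a vector $\eta\in\Sigma$. The map $A(s)=\{z:s_z=\eta_z\}$ is a bijection from $\Sigma$ to the subsets of $[q]=\{1,\ldots,q\}$. An example is a uniform $z\in[q]$, with loss

$$f_z(w)=3(1-w[u])+\frac1{\sqrt q}\sum_s w[us]\Big(\frac{|A(s)|}{q}-\mathbf 1[z\in A(s)]\Big)+\max_{s:\,z\notin A(s)}w[us].$$

The three terms are convex functions of the three blocks of $\sqrt3\,x_u(w)$. Since $\mathbf 1[z\in A(s)]=(1+\eta_zs_z)/2$, their Lipschitz constants are at most $3$, $1/2$ and $1$. Hence $f_z$ is 6-Lipschitz. The actual losses are $f_z/6$. We multiply the losses and the regularizer by 6 for the rest of the proof, and show an excess risk of at least $1/8$.

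Let $\hat p$ be the empirical distribution of $z_1,\ldots,z_T$, and let $S$ be its support. In $Q_T$, the middle term gives $w[us]$ the coefficient $c(A(s))$, where

$$c(A)=\frac1{\sqrt q}\sum_{z\in A}\Big(\frac1q-\hat p_z\Big).$$

Put $\delta=q^{-3/2}$. Each $\hat p_z$ is either zero or at least $2/q$. Therefore $-1\le c(S)\le0$, and $\delta\le c(A)-c(S)\le2$ for all $A\ne S$.

Let $v=us^*$, where $A(s^*)=S$, and let $\beta=3-c(S)\in[3,4]$. For a sampled $z$, the last term of $f_z$ lies between $0$ and $w[u]-w[v]$. Consequently, for all $w\in W$,

$$\beta(1-w[u])+\delta\,(w[u]-w[v])\le Q_T(w)-c(S)\le\beta(1-w[v]).$$

For any word $y$, define $\Psi(y)=\inf_w\{R(w)+\beta(1-w[y])\}$. Add $R$ to the last display and use the optimality of $\hat w$. This gives

$$\delta\,(\hat w[u]-\hat w[v])\le\Psi(v)-\Psi(u). \tag{4}$$

Now choose the instance at random. Take $j$ uniform in $\{0,\ldots,D-1\}$, then $u$ uniform in $\Sigma^j$, and $\eta$ independent and uniform. Condition on $T$, $R$ and the indices $z_1,\ldots,z_T$. These are independent of the instance, and they determine $S$, $\beta$ and $\Psi$.

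Under this conditioning, $s^*$ is uniform and independent of $u$. So, given $j$, the word $v$ is uniform in $\Sigma^{j+1}$. The average of the right side of (4) therefore telescopes over $j$. Since $\Psi$ takes values in an interval of length $\beta\le4$,

$$E\big(\hat w[u]-\hat w[v]\big)\le\frac4{D\delta}\le\frac14 .$$

The middle term of $f_z$ has population mean zero. A fresh $z$ lies outside $S$ with probability at least $1/2$, and then the last term is at least $\hat w[v]$. Hence

$$EQ(\hat w)\ge E\Big[3(1-\hat w[u])+\tfrac12\hat w[v]\Big]\ge\tfrac12E\big[1-\hat w[u]+\hat w[v]\big]\ge\tfrac38 .$$

The uniform distribution on the leaves below $u$ has risk $2^{-q}\le1/4$. So the expected excess risk is at least $1/8$ on average over the instances, and hence for one of them. ∎

Sekhari, Sridharan and Kale [13] showed that every regularizer can fail when only the population risk is convex. In Theorem 4, every individual loss is convex.

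On the same domain, online gradient methods need order $D$ examples even for i.i.d. data. The argument is in the style of Nemirovski and Yudin [11].

**Proposition 1.** *Let $n\ge12$. Suppose that a possibly randomized method accesses the examples only through values and subgradients at no more than $D/2-1$ points of $W$. Then its expected excess risk is at least $1/8$ for some distribution.*

*Proof.* Let $\ell$ be a uniformly random leaf, and let $\ell_j$ be its prefix of length $j$. Define the convex 1-Lipschitz functions

$$f^{(k)}(w)=\frac12\max_{0\le j\le k}\Big\{1-w[\ell_j]-\frac j{2D}\Big\}.$$

Let every example equal $f^{(D)}$, whose minimum is zero. The oracle returns the gradient of the first maximizing term. If $w[\ell_k]<1/(2D)$, then term $k$ strictly exceeds all later terms, so $f^{(D)}$ and $f^{(k)}$ give the same answer at $w$.

Run the method with its $k$-th query $w^k$ answered by $f^{(k)}$, and count its output as a final query. Then $w^k$ depends on $\ell$ only through $\ell_{k-1}$, so $E\,w^k[\ell_k]\le2^{-q}$. By Markov's inequality and a union bound, all the inequalities $w^k[\ell_k]<1/(2D)$ hold except with probability at most $D^22^{-q}\le1/2$.

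On that event, the run agrees with the true run. Its output has index $k\le D/2$, so its loss is at least $\frac12(1-\frac1{2D}-\frac14)\ge\frac14$. Averaging over $\ell$ completes the proof. ∎

At any fixed accuracy below $1/48$, linear losses on these domains need $O(1)$ examples. For convex losses, the best regularizer needs $\Theta(D^{2/3})$ examples, and methods that take one gradient per example need $\Theta(D)$.

## 4 Strongly convex problems in Euclidean space

In this section and the next, $W$ is a Euclidean unit ball with the Euclidean norm. Thus $r_n\le1/\sqrt n$.

### 4.1 The exact rate

**Theorem 5.** *Let $0<\lambda\le1/5$ and $R=0$. Take the supremum of $EQ(w_\tau)-Q_*$ over all dimensions and all distributions of $\lambda$-strongly convex 1-Lipschitz losses. Up to absolute constant factors, this supremum equals*

$$\min\Big\{1,\ \frac1{\lambda^{1/2}n^{3/4}},\ \frac1{\lambda n}\Big\}.$$

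*For each $n$ and $\lambda$, one distribution gives the lower bound for every sample of every size $t\le2n$.*

*Proof.* The first upper bound is trivial, the second is Theorem 2, and the third is the stability bound $4/(\lambda n)$ of [14].

For the lower bound, put $q=4n$, $\mu=5\lambda$, and

$$a=\min\Big\{\frac1{\sqrt q},\frac1{2q\mu}\Big\},\qquad\rho=\min\Big\{\frac14,\sqrt{\frac a{3q\mu}}\Big\}.$$

Write $w=(x,y)$, where $x\in\mathbb R^q$ and $y$ has one coordinate for each $A\subseteq[q]$, with basis vector $e_A$. Define the affine functions

$$L_A(x)=\sum_{z\in A}(a-x_z)+\sum_{z\notin A}x_z .$$

An example is a uniform $z\in[q]$, with loss

$$f_z(w)=[a-x_z]_++\frac{|x|_1}{q}+\max_A\Big\{\mu\rho\,|y-\rho e_A|-\frac{L_A(x)}{2q}\Big\}+\max_{A\not\ni z}[y_A]_++\frac\mu2|w|^2 .$$

Each of the five terms is convex and 1-Lipschitz on $W$. Therefore $f_z/5$ is 1-Lipschitz and $\lambda$-strongly convex. It suffices to work with $f_z$.

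Let $S$ be the set of indices in a sample of size $t\le q/2$, and put $w_S=(a\mathbf 1_S,\rho e_S)\in W$. We claim that $w_t=w_S$. Given $w$, let $X=|x-a\mathbf 1_S|_1$ and $Y=|y-\rho e_S|$. We bound the change in each part of $Q_t$ when $w_S$ is replaced by $w$.

- Every index in $S$ has empirical frequency at least $2/q$. Coordinate by coordinate, the first two terms together increase by at least $X/q$.
- We have $L_A(a\mathbf 1_S)=a|A\triangle S|$ and $\sqrt2\,\mu\rho^2\le a/(2q)$. So the third term is zero at $w_S$. At $w$, the choice $A=S$ shows that it is at least $\mu\rho Y-X/(2q)$.
- For sampled $z$, the fourth term is zero at $w_S$. It is nonnegative everywhere.
- The last term changes by at least $\mu\langle w_S,w-w_S\rangle\ge-X/(2q)-\mu\rho Y$.

These lower bounds sum to zero. Strong convexity makes the minimizer unique, which proves the claim.

At $w_S$, the first two terms have total population mean $a$, and the fourth has mean at least $\rho/2$. Thus $Q(w_S)\ge a+\rho/2$, while $Q(0)=a+\mu\rho^2\le a+\rho/4$. After rescaling, the excess risk is at least $\rho/20$. Finally,

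$$\rho=\min\Big\{\frac14,\ \frac1{(3\mu)^{1/2}q^{3/4}},\ \frac1{\sqrt6\,q\mu}\Big\},$$

which has the stated order. ∎

The fourth term of the loss goes back to [6, 14]. The third term, which converts an encoding of the sample into an overfitting direction, adapts the link function of Burla and Livni [2]. Their construction has linear dimension, while ours has exponential dimension. In return, ours holds at all sizes up to $2n$, and in their range of $\lambda$ it raises the lower bound $1/(\lambda n^{3/2})$ to its square root.

### 4.2 Approximate empirical minimizers

Call $w$ an $\epsilon$-minimizer at size $t$ if $Q_t(w)\le\min_WQ_t+\epsilon$.

**Corollary 2.** *(a) Let $\epsilon,\gamma>0$ and $R(w)=\epsilon|w|^2$. Every $w_t$ is an $\epsilon$-minimizer. For every distribution, $EQ(w_t)-Q_*\le\epsilon+\gamma$ holds for all $t\ge n$ with at most $2/(\epsilon\gamma^2\sqrt n)$ exceptions.*

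*(b) There is an absolute constant $c>0$ such that, for every $n$, some distribution makes every $cn^{-3/2}$-minimizer at every size $t\le2n$ have excess risk at least $c$.*

*Proof.* In (a), the first claim follows from $\operatorname{osc}R=\epsilon$. By Lemma 3, each exceptional $t$ has $E|w_{t+1}-w_t|^2>\gamma^2$. Now use (2) with $\lambda=2\epsilon$.

For (b), apply Theorem 5 with $\lambda=n^{-3/2}/5$. The exact minimizer has excess risk bounded below by an absolute constant. By strong convexity, every $cn^{-3/2}$-minimizer is within distance $\sqrt{10c}$ of it. Choose $c$ small. ∎

For fixed $\gamma$, the number of exceptions in (a) is $o(n)$ as soon as $\epsilon n^{3/2}\to\infty$. Above this threshold, with $\epsilon\to0$, no distribution can make all approximate minimizers overfit on a constant fraction of the sizes between $n$ and $2n$.

## 5 The averaged estimator

Zhang [17] also considered the running average of the batch estimates, and expected it to be worse than the last estimate. For general convex losses it can be far better.

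Let $w_t=A_t(f_1,\ldots,f_t)$, where each $A_t$ is *any* symmetric function with values in the unit ball. Let $f$ be a fresh example, and define

$$w_t'=A_t(f_1,\ldots,f_{t-1},f),\qquad\bar w_n=\frac1n\sum_{t=1}^nw_t,\qquad\bar w_n'=\frac1n\sum_{t=1}^nw_t' .$$

Each difference $w_t-w_t'$ may have constant length. The next lemma shows that these differences cancel in the average.

**Lemma 6.** *We have $E|\bar w_n-\bar w_n'|^2\le13/n$.*

*Proof.* The Hoeffding decomposition [5], applied to each coordinate, gives

$$w_t=\sum_{j=0}^t\ \sum_{B\subseteq[t],\,|B|=j}h_{t,j}(f_B).$$

Here $h_{t,j}$ is symmetric and has mean zero in each of its $j$ arguments. Terms that involve different sets of examples are therefore orthogonal. Writing $\|\cdot\|_2$ for the $L_2$ norm,

$$\sum_j\binom tj\|h_{t,j}\|_2^2=E|w_t|^2\le1. \tag{5}$$

Let $U_t$ be the sum of the terms with $t\in B$. Let $U_t'$ be the same sum with $f_t$ replaced by $f$. Then $w_t-w_t'=U_t-U_t'$. The $U_t$ are mutually orthogonal, so $E|\sum_tU_t|^2\le n$. They are also orthogonal to all the $U_s'$, which have mean zero in $f$.

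It remains to bound $E|\sum_tU_t'|^2=\sum_{j\ge1}Z_j$, where $Z_j$ is the squared $L_2$ norm of the part of order $j$. By (5),

$$Z_1=\Big\|\sum_th_{t,1}\Big\|_2^2\le\Big(\sum_{t=1}^nt^{-1/2}\Big)^2\le4n .$$

Fix $j\ge2$. For $j\le s\le n$, put $H_s=\sum_{t=s}^nh_{t,j}$, and let $H_{n+1}=0$. A set $B$ of $j-1$ indices with largest element $s-1$ contributes $H_s(f_B,f)$. There are $c_s=\binom{s-2}{j-2}$ such sets, so $Z_j=\sum_sc_s\|H_s\|_2^2$.

We now follow the usual proof of Hardy's inequality. Let $b_t=\sum_{s=j}^tc_s=\binom{t-1}{j-1}$. Summation by parts and the Cauchy–Schwarz inequality give

$$Z_j=\sum_tb_t\big(\|H_t\|_2^2-\|H_{t+1}\|_2^2\big)\le2\sum_tb_t\|h_{t,j}\|_2\|H_t\|_2\le2\Big(\sum_t\frac{b_t^2}{c_t}\|h_{t,j}\|_2^2\Big)^{1/2}Z_j^{1/2}.$$

Moreover,

$$\frac{b_t^2}{c_t}=\frac{j(t-1)}{(j-1)t}\binom tj\le2\binom tj .$$

Hence $Z_j\le8\sum_t\binom tj\|h_{t,j}\|_2^2$, and (5) gives $\sum_{j\ge2}Z_j\le8n$. Altogether, $E|\sum_t(w_t-w_t')|^2\le n+4n+8n$. ∎

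**Theorem 6.** *For any sequence of symmetric learners with values in the unit ball,*

$$EQ(\bar w_n)\le\frac1n\sum_{t=1}^nEQ_t(w_t)+\frac4{\sqrt n}.$$

*If each $w_t$ is an $\epsilon_t$-minimizer, then $EQ(\bar w_n)-Q_*\le\frac1n\sum_t\epsilon_t+4/\sqrt n$.*

*Proof.* The Lipschitz condition, convexity and Lemma 6 give

$$EQ(\bar w_n)=Ef(\bar w_n)\le Ef(\bar w_n')+E|\bar w_n-\bar w_n'|\le\frac1n\sum_tEf(w_t')+\sqrt{13/n}.$$

By symmetry, $Ef(w_t')=Ef_t(w_t)=EQ_t(w_t)$. For the second claim, use $E\min_WQ_t\le Q_*$. ∎

The rate $n^{-1/2}$ is optimal even for linear losses. Thus the average of unregularized empirical minimizers is minimax optimal in every dimension, although Theorem 5 shows that every one of them can have constant excess risk. The theorem also covers projected full-batch gradient descent, however long it is run.

Online-to-batch conversion [4] bounds the risk of the average by losses on unseen examples, so it requires small regret. Theorem 6 uses training losses, and applies when the regret is linear. Averaging over random subsamples is known to stabilize arbitrary algorithms [15] and to repair robust empirical risk minimization [10]. Lemma 6 shows that, for Euclidean convex problems, the single chain of prefixes suffices.

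## 6 Summary

We bounded the total movement of regularized batch estimates by the increase in their expected optimal value, which convexity limits to the Rademacher complexity of linear functions. At typical sample sizes, this gives the exact rate for weakly regularized Euclidean problems. In any norm, it gives batch regularization a sample complexity of order $m^{2/3}s^{1/3}$ where online learning needs $m$ rounds. Our lower bound matches this for constant $s$, over all regularizers, so the exponent cannot be improved. In Euclidean space, averaging the estimates along the sequence removes the need for regularization.
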